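\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\HH}{\ensuremath{\mathbf{H}}}
\newcommand{\Hu}{\ensuremath{\mathbf{H}_u}}
\newcommand{\HL}{\ensuremath{\mathbf{H}_L}}
\newcommand{\oz}{\overline{z}}
\newcommand{\uz}{\underline{z}}
\DeclareMathOperator{\val}{val}
\title{\textbf{\Large Zero-Sum Game with Continuous and Impulse Controls:
a Counterexample, and a Short Proof of a Corrected Theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
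\begin{document}
\maketitle

\begin{abstract}
El Asri and Lalioui study a deterministic zero-sum game in finite horizon in
which both players use impulses and the maximizer also steers the drift. Their
main theorem says that the game has a value, that this value is the unique
bounded uniformly continuous (BUC) viscosity solution of a double-obstacle
Hamilton-Jacobi-Bellman-Isaacs (HJBI) equation, and that it is the limit of a
time-discrete scheme. The theorem is false as stated: we give a
one-dimensional game that satisfies its assumptions and violates all three
conclusions. We then give a short proof of the three conclusions, with uniform
convergence, under two more assumptions: a no-free-loop condition on the
impulses, and continuity of the impulse costs in time uniformly in the other
variables. Neither assumption can be dropped. The proof rests on one comparison
theorem, which applies to the value functions and to the scheme before anything
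is known about their continuity.
\end{abstract}

\noindent{\small\textbf{\textit{MS Classifications (2020)}} 49L20, 49L25,
49N25, 49N70.}

\section{Introduction}\label{S1}

The value of a zero-sum \emph{differential game} is seldom differentiable.
Since the work of Evans and Souganidis \cite{ES84}, it has been identified as a
\emph{viscosity solution} \cite{CEL84,BC97} of the associated HJBI equation. The
usual route is to prove that the lower and upper values are continuous, to show
that they solve the equation, and to apply a comparison principle. When both
players use \emph{impulse controls}, two difficulties appear. Each impulse may
pull nearby trajectories apart, which obstructs the continuity estimates.
Moreover, the players may undo each other's impulses indefinitely, which
obstructs the comparison principle. For the game of El Asri and Lalioui
\cite{EL22}, we show that the first difficulty can be avoided and that the
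second requires an assumption.

\subsection{The Differential Game}

Fix $T>0$ and write $z=(t,x)$ for the points of $Q:=[0,T]\times\R^n$. Between
impulses, the state obeys
\[
\dot y(s)=b\bigl(s,y(s);\theta(s)\bigr),\qquad y(t^-)=x .
\]
The maximizer, player-$\xi$, chooses the measurable control $\theta(\cdot)$ with
values in $\R^l$. He may also apply impulses $\xi\in U_\xi$, at the cost
$c(z;\xi)$. The minimizer, player-$\eta$, may apply impulses $\eta\in U_\eta$, at
the cost $\chi(z;\eta)$. The sets $U_\xi$ and $U_\eta$ are convex cones in
Euclidean spaces, and the impulses send $z$ to
\[
z^\xi:=\bigl(t,x+g_\xi(z;\xi)\bigr),\qquad
z^\eta:=\bigl(t,x+g_\eta(z;\eta)\bigr).
\]
Each cost is paid to the opponent. There are also a running gain $f$, a terminal
gain $G$ and a discount rate $\lambda>0$.

\subsection{The HJBI Equation and Its Discretization}

For bounded $u:Q\to\R$, $a\in\R$ and $p\in\R^{1+n}$, put
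\begin{gather*}
\cM u(z):=\sup_{\xi}\bigl\{u(z^\xi)-c(z;\xi)\bigr\},\qquad
\cN u(z):=\inf_{\eta}\bigl\{u(z^\eta)+\chi(z;\eta)\bigr\},\\
\cL(z,a,p):=\lambda a-\sup_{\theta}\bigl\{p\cdot(1,b(z;\theta))+f(z;\theta)\bigr\}.
\end{gather*}
With $D$ the gradient in $(t,x)$, the equation of the game is
\begin{equation}\tag{HJBI}
\max\bigl\{\min[\cL(z,u,Du),\,u-\cM u],\,u-\cN u\bigr\}=0\ \text{ for }t<T,
\qquad u(T,\cdot)=G .
\end{equation}
Let $\Phi$ be continuous, with $\Phi(0)=1$ and $0<\Phi(h)<1$ for $0<h<h_0$. The
approximate equation of \cite{EL22}, solved for $v_h$, reads
\begin{equation}\tag{HJBI$_h$}
v_h=\min\bigl\{\max[S_hv_h,\,\Phi(h)\cM v_h],\,\Phi(h)\cN v_h\bigr\}
\ \text{ for }t<T,\qquad v_h=G\ \text{ for }t\ge T,
\end{equation}
where
$S_hv(z):=\sup_\theta\{(1-\lambda h)v(t+h,x+hb(z;\theta))+hf(z;\theta)\}$.

\subsection{Earlier Work on Games with Impulses}

Deterministic impulse problems were treated by viscosity methods in Barles
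\cite{B85}, and games with one impulse player in Yong \cite{Y94} and El Farouq,
Barles and Bernhard \cite{EBB10}. The closest predecessor of our argument is
Cosso \cite{C13}; see also El Asri and Mazid \cite{EM17}. Cosso considers a
stochastic game with additive impulses whose costs are independent of the state
and satisfy strict triangle inequalities. We take two ideas from him: to forbid
impulses at the initial time, and to follow nearly optimal impulses from a
maximum point in the comparison proof. Perninge \cite{P24,P25} allows
state-dependent costs under a no-free-loop condition, of the kind long used for
switching games \cite{Y90}. He obtains a value for compact sets of commuting
impulses, by truncation and control randomization. The papers
\cite{C13,EM17,P24,P25} allow a diffusion term, which we do not.

The operator $S_h$ goes back to Capuzzo-Dolcetta \cite{CD83}. The idea of
replacing continuity estimates by a comparison between discontinuous functions
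is due to Barles and Perthame \cite{BP87} and, for schemes, to Barles and
Souganidis \cite{BS91}. Azimzadeh, Bayraktar and Labahn \cite{ABL18} adapted it
to impulse operators, and El Asri and Zolome \cite{EZ24} used it for games under
Cosso's inequalities. Our asymptotic solutions are a version of this device
that is uniform in space, so that impulses may send the state arbitrarily far.

\subsection{Contributions and Outline}

The main theorem of \cite{EL22} (Corollary 3.1 and Theorem 4.2 there) makes
three claims under assumptions that we recall below and denote by \HH:
\begin{enumerate}[(A)]
\item the lower and upper values coincide;
\item their common value $V$ is the unique BUC viscosity solution of (HJBI);
\item $v_h\to V$ locally uniformly as $h\to0$.
\end{enumerate}
\emph{We do not prove this statement, because it is false.} Proposition
\ref{counter} gives a game satisfying \HH\ that has no value, whose equation has
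a continuum of bounded Lipschitz solutions, and whose scheme converges to
neither of the two values.

We prove (A), (B) and (C), with uniform convergence, under \HH\ and two more
assumptions (Theorem \ref{main}). The first, \Hu, makes the time continuity of
the costs uniform. The second, \HL, excludes free loops. It follows from Cosso's
inequalities with a uniform margin. It also holds when one player can undo the
other's impulses at a uniformly smaller cost.

The proof is short because one comparison theorem gives the existence of the
value, its uniform continuity, uniqueness and convergence. It needs no stability
estimate for trajectories with jumps, no bound on the number of impulses in a
play, no prior continuity of the values and no equicontinuity of the scheme. No
result of \cite{EL22} is used. The verification theorem and the portfolio model
of that paper are not considered here.

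Section \ref{S2} sets up the game and states the theorem. Section \ref{S3}
proves (A) and (B), and Section \ref{S4} proves (C). Section \ref{S5} shows that
neither added assumption can be dropped, and records what survives without \HL.

\section{Formulation of the Game and Preliminary Results}\label{S2}

\subsection{Controls, Assumptions and Value Functions}

A control $\psi$ of player-$\xi$ consists of $\theta(\cdot)$ and finitely many
impulses $\xi_m$ at times $t\le\tau_1<\tau_2<\dots\le T$. A control $\nu$ of
player-$\eta$ consists of finitely many impulses $\eta_k$ at times
$t\le\rho_1<\rho_2<\dots\le T$. Player-$\eta$ has priority: if $\tau_m=\rho_k$,
then $\xi_m$ is neither executed nor charged. We call $(\psi,\nu)$ a
\emph{play}, and take its trajectory $y$ right-continuous. The gain accumulated
up to and including time $s$ is
\begin{align*}
J_s:={}&\int_t^s e^{-\lambda(s'-t)}f\bigl(s',y(s');\theta(s')\bigr)\,ds'
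+\sum_{\rho_k\le s}e^{-\lambda(\rho_k-t)}\chi\bigl(\rho_k,y(\rho_k^-);\eta_k\bigr)\\
&-\sum_{\tau_m\le s,\ \tau_m\notin\{\rho_k\}}
e^{-\lambda(\tau_m-t)}c\bigl(\tau_m,y(\tau_m^-);\xi_m\bigr),
\end{align*}
and the payoff is $J:=J_T+e^{-\lambda(T-t)}G(y(T))$. We regard $G$ also as a
function on $Q$ that does not depend on $t$. The assumptions \HH\ of
\cite{EL22} are the following.
\begin{itemize}
\item[{[$\mathbf H_{b,f}$]}] The functions $b$ and $f$ are bounded and
continuous in $\theta$. They are Lipschitz in $x$ and continuous in $t$, in each
case uniformly in the other variables.
\item[{[$\mathbf H_g$]}] The functions $g_\xi$ and $g_\eta$ are Lipschitz in
$(t,x)$, uniformly in the impulse.
\item[{[$\mathbf H_{c,\chi}$]}] The costs $c$ and $\chi$ are bounded below by
some $c_0>0$. They are Lipschitz in $x$ uniformly in the other variables,
continuous in $t$ and in the impulse, and subadditive in the impulse.
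\item[{[$\mathbf H_G$]}] The function $G$ is bounded and Lipschitz, and
$\cM G\le G\le\cN G$ at $t=T$.
\end{itemize}
Our first added assumption asks of the costs what \HH\ asks of $b$ and $f$.
\begin{itemize}
\item[{[\Hu]}] \textbf{(Uniformity in Time)} The costs $c$ and $\chi$ are
continuous in $t$, uniformly in the other variables.
\end{itemize}
Under \HH\ and \Hu, the functions $b,f,c,\chi$ have a common nondecreasing
modulus of continuity $\omega$ in $z$, and $\cM u$ and $\cN u$ are uniformly
continuous whenever $u$ is BUC. We write $C_b$ and $C_G$ for the Lipschitz
constants of $b$ and $G$, and set
\[
B:=\max\{\|G\|_\infty,\ \|f\|_\infty/\lambda\}.
\]

\begin{definition}[Strategies and Values \cite{EK72}]
A strategy of a player maps the opponent's controls to the player's own, in such
a way that controls that agree up to and including a time $s$ have images that
do so. With $\alpha$ and $\beta$ ranging over the strategies of player-$\xi$ and
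player-$\eta$, the lower and upper values are
\[
V^-(z):=\inf_\beta\sup_\psi J\bigl(\psi,\beta(\psi)\bigr),\qquad
V^+(z):=\sup_\alpha\inf_\nu J\bigl(\alpha(\nu),\nu\bigr).
\]
In the \emph{restricted game}, controls are defined on $(t,T]$, so that no
impulse occurs at the initial time. Its lower and upper values are $W^-$ and
$W^+$. In particular, $W^\pm(T,\cdot)=G$.
\end{definition}

\begin{remark}
We have fixed three conventions that are loose in \cite{EL22}. Strategies are
non-anticipative in the usual sense. The function $v_h$ equals $G$ after time
$T$. A player uses finitely many impulses, at most one per instant; in
\cite{EL22}, repeated impulses are allowed but set aside as suboptimal. The
failure of (B) in Proposition \ref{counter} involves none of these conventions.
\end{remark}

We treat both signs together. Thus $V,W$ stand either for $V^-,W^-$ or for
$V^+,W^+$, and $\val$ is the corresponding operation $\inf_\beta\sup_\psi$ or
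$\sup_\alpha\inf_\nu$. A player \emph{forces} a set $\mathcal P$ of plays if that
player has a strategy all of whose plays lie in $\mathcal P$ and also has,
against each strategy of the opponent, a control giving a play in $\mathcal P$.
For example, a fixed control forces the set of plays in which it is used. For
every function $X$ of the play,
\begin{equation}\label{force}
\val X\le\sup_{\mathcal P}X\ \text{ if player-$\eta$ forces }\mathcal P,\qquad
\val X\ge\inf_{\mathcal P}X\ \text{ if player-$\xi$ forces }\mathcal P.
\end{equation}
Controls without impulses give $|W|\le B$.

\subsection{Dynamic Programming and the Terminal Condition}

\begin{lemma}[Dynamic Programming]\label{dpp}
Assume \HH. Let $z\in Q$ and $t'\in[t,T]$. Let $\varsigma$ be the time of the
first impulse of the play, or $t'$ if there is none before $t'$, and put
\[
X:=J_\varsigma+e^{-\lambda(\varsigma-t)}W\bigl(\varsigma,y(\varsigma)\bigr).
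\]
Then $\val J=\val X$, both in the original and in the restricted game.
\end{lemma}

\begin{proof}
We use the pasting argument of \cite{ES84} for $\inf_\beta\sup_\psi$; the other
case follows by exchanging the roles. For each point of $Q$, fix an
$\epsilon$-optimal strategy of the restricted game. Given $\beta$, let $\beta'$
follow $\beta$ up to and including $\varsigma$, and then the strategy fixed for
$(\varsigma,y(\varsigma))$. This is a strategy, because the part of $\psi$ up to
time $s$ determines whether $\varsigma\le s$ and, if so, the point
$(\varsigma,y(\varsigma))$. For every $\psi$ we have
$J(\psi,\beta'(\psi))\le X(\psi,\beta(\psi))+\epsilon$.

Conversely, fix $\beta$ and $\psi$. Changing $\psi$ after $\varsigma$ changes
neither $\varsigma$ nor $X$, and the replies of $\beta$ to these changes form a
strategy of the restricted game from $(\varsigma,y(\varsigma))$. Hence one such
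change $\psi'$ satisfies
$J(\psi',\beta(\psi'))\ge X(\psi,\beta(\psi))-\epsilon$.
\end{proof}

Take $t'=t$ in the original game. Then $X$ is $W(z)$, or $W(z^\xi)-c(z;\xi)$, or
$W(z^\eta)+\chi(z;\eta)$. Apply \eqref{force} to the controls without impulses,
and to the controls of player-$\eta$ that act at time $t$. This gives
\begin{equation}\label{sandwich}
\min\{W,\cN W\}\le V\le\max\bigl\{W,\min[\cM W,\cN W]\bigr\}.
\end{equation}

\begin{lemma}[Terminal Condition]\label{terminal}
Assume \HH\ and \Hu. Then $W(t,\cdot)\to G$ uniformly as $t\to T$.
\end{lemma}

\begin{proof}
We make the obstacle inequalities strict by a scaling, a standard device in
impulse control (see \cite{EBB10,EL22}). Let $0<\mu<1$. At $t=T$, assumption
$\mathbf H_G$ gives $\cM(\mu G)\le\mu G-(1-\mu)c_0$ and
$\cN(\mu G)\ge\mu G+(1-\mu)c_0$. By uniform continuity, there is
$\gamma\in(0,T)$ such that
\begin{equation}\label{strict}
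\cM(\mu G)+\gamma\le\mu G\le\cN(\mu G)-\gamma\qquad\text{for }t\ge T-\gamma .
\end{equation}
Put $C:=C_G\|b\|_\infty+\|f\|_\infty+\lambda B$ and
\begin{equation}\label{barrier}
\Gamma_\pm(t,x):=\mu G(x)\pm\bigl[(1-\mu)B+C(T-t)\bigr].
\end{equation}
Let $t\ge T-\gamma$. If player-$\eta$ never acts, the function
$s\mapsto J_s+e^{-\lambda(s-t)}\mu G(y(s))$ jumps only downward, by
\eqref{strict}, and grows at rate at most $C$ between jumps. Hence
$J\le\Gamma_+(z)$, and so $W(z)\le\Gamma_+(z)$. In the same way,
$W(z)\ge\Gamma_-(z)$. Let $t\to T$, and then $\mu\to1$.
\end{proof}

\subsection{The No-Free-Loop Condition and the Main Theorem}

\begin{definition}[Free Chains]\label{free}
A \emph{chain} of length $m$ is a sequence $z_0,\dots,z_m$ in $Q$ in which each
point is obtained from the previous one by a specified impulse, called a
$\xi$-step or an $\eta$-step. Let $P_j$ be the sum of the costs $\chi$ minus the
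sum of the costs $c$ over the first $j$ steps. The chain is \emph{$\kappa$-free}
if, for all $i,j\in\{0,\dots,m\}$ in either order,
\begin{enumerate}[(a)]
\item $P_j-P_i\le2B$;
\item $P_j-P_i\le\kappa$ whenever $z_j=z_i$;
\item $P_j-P_i\le\chi(z_i;\eta)+\kappa$ whenever $z_j=z_i^\eta$;
\item $P_j-P_i\ge-c(z_i;\xi)-\kappa$ whenever $z_j=z_i^\xi$ and the step leaving
$z_i$ is a $\xi$-step.
\end{enumerate}
\end{definition}

In a free chain the net payments stay bounded, loops cost almost nothing, and
shortcuts gain almost nothing. Our second added assumption limits the length of
such chains.
\begin{itemize}
\item[{[\HL]}] \textbf{(No Free Loop)} For some $m\ge1$ and $\kappa>0$, no chain
of length $m$ is $\kappa$-free.
\end{itemize}

\begin{theorem}[Main Theorem]\label{main}
Assume \HH, \Hu\ and \HL. Then $V^-=V^+$, and this function $V$ is the unique
BUC viscosity solution of (HJBI). For $0<h<\min\{h_0,1/\lambda\}$, equation
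(HJBI$_h$) has a unique bounded solution $v_h$, and $v_h\to V$ uniformly on $Q$
as $h\to0$.
\end{theorem}

The next proposition is not needed for the proof. Its case (ii) contains the
inequalities (4) and (5) of \cite{C13} with a uniform margin, and its case (iii)
is a uniform variant of the condition of \cite{P25}.

\begin{proposition}[Sufficient Conditions]\label{suff}
Under \HH, each of the following conditions implies \HL. Here $\kappa_0$ is a
positive constant.
\begin{enumerate}[(i)]
\item One of the players can undo every impulse of the other by a single impulse
that costs at least $\kappa_0$ less.
\item Two consecutive $\eta$-steps can always be replaced by one $\eta$-step,
and three consecutive steps of types $\xi,\eta,\xi$ by one $\xi$-step, with the
same endpoints and with a net gain of at least $\kappa_0$ for the player who
makes the new step.
\item All impulses land in a fixed bounded set, and every chain of positive
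length $m$ with $|z_m-z_0|\le\kappa_0$ has $|P_m|\ge\kappa_0$.
\item All costs of one player exceed $2B$, or one of $g_\xi,g_\eta$ vanishes
identically.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider a $\kappa$-free chain with $\kappa<\min\{\kappa_0,c_0\}$. By (a), a run
of steps of one type has length at most $2B/c_0$. In case (i), if player-$\eta$
is the cheaper one, (c) excludes $\xi$-steps. If player-$\xi$ is the cheaper one,
(d) excludes an $\eta$-step followed by a $\xi$-step. In case (ii), (c) and (d)
exclude the patterns $\eta\eta$ and $\xi\eta\xi$. In case (iv), (a) or (b)
excludes one type of step. So there are at most three runs in these cases. In
case (iii), the points $(z_j,P_j)$, $j\ge1$, are $\kappa_0$-separated and lie in
a fixed bounded set, so their number is bounded.
\end{proof}

\section{Viscosity Characterization of the Value}\label{S3}

Throughout Sections \ref{S3} and \ref{S4} we assume \HH\ and \Hu.

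\begin{definition}[Viscosity Solution]
A continuous function $u$ on $Q$ is a viscosity sub-solution of (HJBI) if
$u(T,\cdot)\le G$ and
\[
\max\bigl\{\min[\cL(z,u(z),D\phi(z)),\,u(z)-\cM u(z)],\,u(z)-\cN u(z)\bigr\}\le0
\]
whenever $\phi$ is $C^1$ and $u-\phi$ has a local maximum, relative to $Q$, at a
point $z$ with $t<T$. Super-solutions are defined with local minima and the
reverse inequalities. A solution is both.
\end{definition}

For BUC functions it is enough to test with $\phi\in C^2$, as one sees by making
the extremum strict and mollifying $\phi$. The points at which a test function
touches $u$ from a given side are dense. Hence, on all of $Q$,
\begin{equation}\label{obst}
\begin{aligned}
u&\le\cN u&&\text{for a BUC sub-solution},\\
u&\ge\min\{\cM u,\cN u\}&&\text{for a BUC super-solution}.
\end{aligned}
\end{equation}

We now allow small errors, both in the inequalities and in the points at which
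they are evaluated. For a bounded function $u$ on $Q$ and $r>0$, put
\[
u^r(z):=\sup_{|z'-z|\le r}u(z')+r,\qquad u_r(z):=\inf_{|z'-z|\le r}u(z')-r .
\]
Given also $\sigma>0$, we call $p\in\R^{1+n}$ an \emph{upper slope} of $u$ at $z$
if $|p|\le1/r$ and
\[
u(z')\le u(z)+p\cdot(z'-z)+|z'-z|^2/r+\sigma\qquad\text{for all }z'\in Q .
\]
We call $p$ a \emph{lower slope} of $u$ if $-p$ is an upper slope of $-u$.

\begin{definition}[Asymptotic Solution]
A bounded function $u$ is an \emph{$r$-sub-solution} if there is $\sigma>0$ such
that, at every $z$ with $t\le T-r$,
\begin{equation}\label{sub}
u\le\cN u^r\quad\text{and}\quad
\bigl[\,u\le\cM u^r\ \text{ or }\ \cL(z,u(z),p)\le r
\text{ for all upper slopes }p\,\bigr].
\end{equation}
It is an \emph{$r$-super-solution} if instead
\begin{equation}\label{super}
u\ge\cN u_r\quad\text{or}\quad
\bigl[\,u\ge\cM u_r\ \text{ and }\ \cL(z,u(z),p)\ge-r
\text{ for all lower slopes }p\,\bigr].
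\end{equation}
A uniformly bounded sequence $(u_k)$ is an \emph{asymptotic sub-solution} if,
for each $r>0$, $u_k$ is an $r$-sub-solution for all large $k$, and if
$\limsup_k(u_k-G)(t_k,x_k)\le0$ whenever $t_k\to T$. Asymptotic super-solutions
are defined symmetrically, and an asymptotic solution is both. A single function
is identified with a constant sequence.
\end{definition}

\begin{lemma}\label{equiv}
A BUC function is a viscosity sub-solution if and only if it is an asymptotic
sub-solution. The same holds for super-solutions.
\end{lemma}

\begin{proof}
By uniform continuity, the two terminal conditions are equivalent, and
$u^r,u_r\to u$ uniformly as $r\to0$. If $\phi\in C^2$ and $u-\phi$ has a local
maximum (minimum) at $z$, then $D\phi(z)$ is an upper (lower) slope for all
small $r$ and all $\sigma$. Letting $r\to0$ in \eqref{sub} or \eqref{super}
proves the ``if'' part.

Now let $u$ be a viscosity sub-solution, and fix $r$. By \eqref{obst},
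$u\le\cN u^r$. Suppose that $t\le T-r$, that
$u(z)>\cM u^r(z)\ge\cM u(z)+r$, and that $p$ is an upper slope at $z$. The
function $z'\mapsto u(z')-p\cdot(z'-z)-2|z'-z|^2/r$ attains its maximum over $Q$
at a point $\hat z$ with $|\hat z-z|^2\le r\sigma$. If $\sigma$ is small enough,
independently of $z$ and $p$, then $\hat t<T$ and $u(\hat z)>\cM u(\hat z)$.
Therefore $\cL(\hat z,u(\hat z),p+4(\hat z-z)/r)\le0$. Since $\cL$ is uniformly
continuous for bounded slopes, $\cL(z,u(z),p)\le r$ for small $\sigma$.

For a super-solution, suppose that $u(z)<\cN u_r(z)\le\cN u(z)-r$. Then
$u(z)\ge\cM u_r(z)$ by \eqref{obst}. The same perturbation, with a minimum,
gives a point $\hat z$ at which $u<\cN u$, and hence $\cL(z,u(z),p)\ge-r$ for
all lower slopes.
\end{proof}

\subsection{The Restricted Values Are Asymptotic Solutions}

\begin{proposition}\label{game}
Each of $W^-$ and $W^+$ is an asymptotic solution.
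\end{proposition}

\begin{proof}
The terminal condition is Lemma \ref{terminal}. Fix $r$, take $h\in(0,r)$ small
in terms of $r$, and let $\sigma=h^2$. For $t\le T-r$, apply Lemma \ref{dpp} to
the restricted game with $t'=t+h$, so that $W(z)=\val X$. Call a play
\emph{high} if $X\ge W(z)-h^2$, and \emph{low} if $X\le W(z)+h^2$. By
\eqref{force}, a set forced by player-$\eta$ contains a high play, and a set
forced by player-$\xi$ contains a low play. A play is \emph{quiet} if it has no
impulse in $(t,t+h]$. Otherwise it \emph{opens} with the first impulse executed.

If a play opens with $\eta$, applied at the point $z'$, then $|z'-z|=O(h)$ and
\[
e^{\lambda(\varsigma-t)}\bigl(X-W(z)\bigr)
=W\bigl((z')^\eta\bigr)+\chi(z';\eta)-W(z)+O(h).
\]
By $\mathbf H_g$ and \Hu, for small $h$,
\begin{equation}\label{open}
\begin{aligned}
W(z)&\le W^r(z^\eta)+\chi(z;\eta)&&\text{if the play is high},\\
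W(z)&\ge W_r(z^\eta)+\chi(z;\eta)&&\text{if the play is low}.
\end{aligned}
\end{equation}
The same holds for an opening $\xi$, with $-c$ in place of $\chi$. If a play is
quiet and $p$ is an upper slope of $W$ at $z$, then
\begin{equation}\label{quiet}
X-W(z)\le\int_t^{t+h}\bigl\{p\cdot(1,b(z;\theta(s)))+f(z;\theta(s))
-\lambda W(z)\bigr\}\,ds+o(h).
\end{equation}
For a lower slope the inequality is reversed. The term $o(h)$ is uniform in $z$,
$p$ and the play.

\emph{Sub-solution.} Player-$\eta$ can force any given opening $\eta$. As a
strategy, she plays it at time $\min\{\tau_1,t+h\}$ and uses her priority.
Against a strategy $\alpha$, she plays it at a time in $(t,t+h]$ that precedes
every impulse in the reply of $\alpha$ to the empty control. By
non-anticipativity, $\alpha$ then does not act before her. Thus \eqref{open}
gives $W(z)\le\cN W^r(z)$. By never acting, she obtains a high play that either
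opens with some $\xi$ or is quiet. In the first case $W(z)\le\cM W^r(z)$. In the
second, \eqref{quiet} gives $-h^2\le-h\cL(z,W(z),p)+o(h)$, so that
$\cL(z,W(z),p)\le r$ for all upper slopes.

\emph{Super-solution.} Suppose that $W(z)<\cN W_r(z)$. By \eqref{open}, no low
play opens with an impulse of player-$\eta$. If the only impulse of player-$\xi$
is a given $\xi$ at time $t+h$, he therefore obtains a low play that opens with
$\xi$. Hence $W(z)\ge\cM W_r(z)$. If he uses a constant $\theta$ and no impulse,
he obtains a low quiet play. Since $\theta$ is arbitrary, the reverse of
\eqref{quiet} gives $\cL(z,W(z),p)\ge-r$ for all lower slopes.
\end{proof}

\subsection{Comparison and Uniqueness}

\begin{theorem}[Comparison Theorem]\label{comp}
Assume \HH, \Hu\ and \HL. Let $(u_k)$ be an asymptotic sub-solution and $(w_k)$
an asymptotic super-solution. Then
\[
\limsup_k\bigl(u_k(\zeta_k)-w_k(\zeta_k')\bigr)\le0
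\qquad\text{whenever }|\zeta_k-\zeta_k'|\to0 .
\]
\end{theorem}

\begin{proof}
Let $\Delta$ be the supremum of these upper limits, and suppose that $\Delta>0$.
After a diagonal extraction, some pair of sequences has the limit $\Delta$. We
may also suppose that $u_k$ is an $r_k$-sub-solution and $w_k$ an
$r_k$-super-solution, with $r_k\to0$ and a common $\sigma_k\le r_k$. From now on
we omit the index $k$ and pass to subsequences freely. All limits are taken as
$k\to\infty$, and $z\sim z'$ means that $|z-z'|\to0$.

Call a sequence $z$ in $Q$ \emph{critical, of level} $\ell\in\R$, if there are
\emph{witnesses} $\zeta\sim z\sim\zeta'$ with $u(\zeta)\to\ell+\Delta$ and
$w(\zeta')\to\ell$. A critical sequence exists. If $z$ is critical of level
$\ell$, the maximality of $\Delta$ gives
\begin{equation}\label{level}
\limsup u^r(z')\le\ell+\Delta,\qquad\liminf w_r(z')\ge\ell
\qquad\text{for all }z'\sim z .
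\end{equation}
In particular, the level is unique.

\medskip
\textbf{Step 1.} \emph{A critical sequence $z$ has witnesses $\oz,\uz$ such that
$u(\oz)\le\cN u^r(\oz)$ and one of the following holds:}
\[
(\eta)\quad w(\uz)\ge\cN w_r(\uz);\qquad\qquad
(\xi)\quad w(\uz)\ge\cM w_r(\uz)\ \text{ and }\ u(\oz)\le\cM u^r(\oz).
\]
Take any witnesses $\zeta,\zeta'$. Put $\delta:=|\zeta-\zeta'|+\sqrt r$ and
$\varepsilon:=\delta+\omega(\sqrt\delta)^2$, which tend to $0$. For
$\oz=(\overline t,\overline x)$ and $\uz=(\underline t,\underline x)$, let
\[
\phi(\oz,\uz):=\frac{|\overline t-\underline t|^2}{\delta}
+\frac{|\overline x-\underline x|^2}{\varepsilon}+|\oz-z|^2 .
\]
Choose $(\oz,\uz)$ to maximize $u(\oz)-w(\uz)-\phi(\oz,\uz)$ over $Q^2$ to
within $\sigma$. Since $\phi(\zeta,\zeta')\to0$,
\[
u(\oz)-w(\uz)-\phi(\oz,\uz)\ge\Delta-o(1).
\]
Thus $\phi:=\phi(\oz,\uz)$ is bounded, and so $\oz\sim\uz$. The maximality of
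$\Delta$ now gives $\phi\to0$ and $u(\oz)-w(\uz)\to\Delta$. Hence
$\oz\sim z\sim\uz$, and these are witnesses by \eqref{level}. Their times stay
away from $T$, by the terminal conditions, the uniform continuity of $G$ and
$\Delta>0$. So \eqref{sub} applies to $u$ at $\oz$, and \eqref{super} to $w$ at
$\uz$. Put
\[
q:=\bigl(2(\overline t-\underline t)/\delta,\
2(\overline x-\underline x)/\varepsilon\bigr),\qquad p:=q+2(\oz-z).
\]
We have $1/\varepsilon\le1/\delta\le r^{-1/2}$. Freezing one variable and
expanding the quadratic penalty in the other therefore shows that, for large
$k$, $p$ is an upper slope of $u$ at $\oz$ and $q$ is a lower slope of $w$ at
$\uz$. For large $k$ we also have $|\overline t-\underline t|\le\sqrt\delta$, so
that, for every $\theta$,
\[
\bigl|q\cdot\bigl(0,b(\oz;\theta)-b(\uz;\theta)\bigr)\bigr|
\le\frac{2|\overline x-\underline x|}{\varepsilon}
\bigl(C_b|\overline x-\underline x|+\sqrt\varepsilon\bigr)
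\le2C_b\phi+2\sqrt\phi .
\]
It follows that $\cL(\oz,u(\oz),p)-\cL(\uz,w(\uz),q)\to\lambda\Delta>0$. The
inequalities for $\cL$ in \eqref{sub} and \eqref{super} cannot both hold, which
leaves $(\eta)$ or $(\xi)$.

\medskip
\textbf{Step 2.} \emph{Some impulse leads from $z$ to another critical
sequence.} In case $(\eta)$, let $\iota$ be an impulse that attains
$\cN w_r(\uz)$ to within $r$, and put $d:=\chi(z;\iota)$. In case $(\xi)$, let
$\iota$ attain $\cM u^r(\oz)$ to within $r$, and put $d:=-c(z;\iota)$. In both
cases, Step 1 and the uniform continuity of the costs give
\[
u^r(\oz^{\,\iota})\ge\ell+\Delta-d-o(1),\qquad
w_r(\uz^{\,\iota})\le\ell-d+o(1).
\]
So $d$ is bounded, and we may suppose that it converges. By $\mathbf H_g$,
$\oz^{\,\iota}\sim z^\iota\sim\uz^{\,\iota}$. By the maximality of $\Delta$, both
inequalities become equalities in the limit. Points that nearly attain
$u^r(\oz^{\,\iota})$ and $w_r(\uz^{\,\iota})$ then show that $z^\iota$ is
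critical, of level $\ell-\lim d$.

\medskip
\textbf{Step 3.} \emph{All levels lie in $[-B,B-\Delta]$.} Step 2 changes the
level by at least $c_0$, which is impossible if $u$ or $w$ is a fixed constant.
The theorem is therefore proved for such pairs. The constant $B$ is a viscosity
super-solution and $-B$ is a viscosity sub-solution. By Lemma \ref{equiv}, we
may compare $u$ with $B$, and $-B$ with $w$. This gives $\ell+\Delta\le B$ and
$\ell\ge-B$.

\medskip
\textbf{Step 4.} Take $m$ and $\kappa$ from \HL. Repeating Steps 1 and 2 gives
critical sequences $z_0,\dots,z_m$ that form a chain for each $k$. Let $\ell_i$
be their levels, and $\oz_i,\uz_i$ their witnesses from Step 1. By construction,
\[
P_j-P_i\to\ell_i-\ell_j .
\]
By \HL, one of the conditions (a)--(d) of Definition \ref{free} fails, with the
same $i$ and $j$, along a subsequence. It is not (a), by Step 3. It is not (b),
because levels are unique. If $z_j=z_i^\eta$, then $u(\oz_i)\le\cN u^r(\oz_i)$
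and \eqref{level} at $z_j$ give
\[
\ell_i\le\ell_j+\chi(z_i;\eta)+o(1),
\]
so it is not (c). If $z_j=z_i^\xi$ and case $(\xi)$ was used at $z_i$, then
$w(\uz_i)\ge\cM w_r(\uz_i)$ and \eqref{level} at $z_j$ give
\[
\ell_i\ge\ell_j-c(z_i;\xi)-o(1),
\]
so it is not (d). This is a contradiction.
\end{proof}

\begin{corollary}\label{value}
Under \HH, \Hu\ and \HL, we have $V^-=V^+=W^-=W^+$, and this function is the
unique BUC viscosity solution of (HJBI). Every BUC sub-solution lies below every
BUC super-solution.
\end{corollary}

\begin{proof}
By Proposition \ref{game}, Theorem \ref{comp} applies to the pairs $(W^-,W^+)$
and $(W^+,W^-)$. It shows that $W^-=W^+$ and that this function $W$ is uniformly
continuous. By Lemma \ref{equiv}, $W$ is a viscosity solution. Then \eqref{obst}
and \eqref{sandwich} give $V^\pm=W$. The last assertion, and with it uniqueness,
follows from Lemma \ref{equiv} and Theorem \ref{comp}.
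\end{proof}

\section{Convergence of the Discrete Approximation}\label{S4}

\begin{proposition}\label{scheme}
Assume \HH\ and \Hu. For $0<h<\min\{h_0,1/\lambda\}$, equation (HJBI$_h$) has a
unique bounded solution $v_h$. If $h_k\to0$, then $(v_{h_k})$ is an asymptotic
solution.
\end{proposition}

\begin{proof}
The right-hand side of (HJBI$_h$) defines a map $F$ on the bounded functions
that equal $G$ for $t\ge T$. In the supremum norm, $F$ is a contraction with
ratio $\max\{1-\lambda h,\Phi(h)\}$. Let $v_h$ be its fixed point. For $t<T$,
\begin{equation}\label{between}
\min\{S_hv,\Phi(h)\cN v\}\le Fv\le\max\{S_hv,\Phi(h)\cM v\}.
\end{equation}
Hence $F$ preserves the bound $|v|\le B$, and $|v_h|\le B$.

For the terminal condition, take $\mu$, $\gamma$, $C$ and $\Gamma_\pm$ from
\eqref{strict} and \eqref{barrier}. Consider the functions with $|v|\le B$ and
\begin{equation}\label{trap}
\Gamma_--Ch\le v\le\Gamma_++Ch\qquad\text{for }T-\gamma\le t\le T+h .
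\end{equation}
They form a closed set that contains $G$. Let $v$ belong to it, and let
$T-\gamma\le t<T$. By the choice of $C$, $S_hv$ obeys both bounds in
\eqref{trap}. By \eqref{strict}, for small $h$,
\[
\Phi(h)\cM v\le\Phi(h)(\Gamma_++Ch-\gamma)\le\Gamma_++Ch,
\]
and likewise $\Phi(h)\cN v\ge\Gamma_--Ch$. By \eqref{between}, the set is
invariant under $F$, so it contains $v_h$. Letting $h\to0$ and $t\to T$, and
then $\mu\to1$, gives the terminal condition.

Finally, fix $r$. Let $\sigma=h^2$, with $h<r$ so small that
$|v_h/\Phi(h)-v_h|\le r$. At a point $z$ with $t\le T-r$, the equation gives
$v_h\le\cN v_h+r\le\cN v_h^r$. It also gives $v_h\le\cM v_h^r$ or
$v_h\le S_hv_h$. In the latter case, every upper slope $p$ satisfies
\[
0\le S_hv_h(z)-v_h(z)\le-h\cL(z,v_h(z),p)+O(h^2),
\]
uniformly in $z$ and $p$. This proves \eqref{sub} for small $h$. Similarly, the
equation gives either $v_h\ge\cN(v_h)_r$, or both $v_h\ge\cM(v_h)_r$ and
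$v_h\ge S_hv_h$. In the latter case the displayed inequalities hold in reverse
for lower slopes. This proves \eqref{super}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
In view of Corollary \ref{value} and Proposition \ref{scheme}, only the
convergence remains. Let $h_k\to0$. Both $(v_{h_k})$ and $V$ are asymptotic
solutions. Theorem \ref{comp}, applied in both orders, gives
$v_{h_k}(z_k)-V(z_k)\to0$ for every sequence $(z_k)$ in $Q$. This is uniform
convergence.
\end{proof}

\section{The Role of the Added Assumptions}\label{S5}

\subsection{Counterexamples}

\begin{proposition}[Failure without \HL]\label{counter}
Let $T$, $\lambda$ and $\Phi$ be arbitrary, and write $\tau:=(T-t)^+$. Take $n=1$,
$U_\xi=U_\eta=\R$ and
\[
b=0,\quad g_\xi=\xi,\quad g_\eta=\eta,\quad c=\chi=2,\quad G=\sin x,\quad
f=\bigl(1+\lambda(1+\tau)\bigr)\sin x .
\]
These data satisfy \HH\ and \Hu. Nevertheless:
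\begin{enumerate}[(i)]
\item for every $a\in[-1,1]$, the bounded Lipschitz function
\[
w_a:=\max\bigl\{a\tau-1,\ \min[(1+\tau)\sin x,\ a\tau+1]\bigr\}
\]
is a viscosity solution of (HJBI);
\item $V^-(t,\pi/2)\le1-\tau<1+\tau\le V^+(t,\pi/2)$ for $t<T$;
\item $v_h(t,\pi/2)\to1$ as $h\to0$, for $t<T$.
\end{enumerate}
\end{proposition}

\begin{proof}
Here $\cM u=\sup_xu(t,x)-2$ and $\cN u=\inf_xu(t,x)+2$. Thus
$\cM G=-1\le G\le1=\cN G$, and the other assumptions are clear. The payoff
without impulses is $\hat w:=(1+\tau)\sin x$, and $f=\sin x+\lambda\hat w$.

(i) We have $w_a(T,\cdot)=G$ and $\cM w_a=a\tau-1\le w_a\le a\tau+1=\cN w_a$.
Near a point where $w_a>\cM w_a$, we have $w_a=\min\{\hat w,a\tau+1\}$. The right
derivative $\partial_t^+w_a$ at that point is $-\sin x$, except that it may be
$-a$ if $\hat w\ge a\tau+1$. In that case $\sin x\ge(a\tau+1)/(1+\tau)\ge a$. So
a test function $\phi$ touching from above satisfies
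$-\partial_t\phi\le-\partial_t^+w_a\le\sin x$, and
\[
\cL=\lambda w_a-\partial_t\phi-f\le\lambda\hat w+\sin x-f=0 .
\]
Near a point where $w_a<\cN w_a$, we have $w_a=\max\{\hat w,a\tau-1\}$. The same
argument with reversed inequalities gives $\cL\ge0$ for test functions touching
from below.

(ii) Let player-$\xi$ answer the $k$th impulse of his opponent by returning the
state to $\pi/2$ after a delay $\epsilon2^{-k}$, unless by then she has acted
again or the game is over. This is a strategy. The state differs from $\pi/2$
for a total time of at most $\epsilon$. After discounting, each answer costs less
than the impulse that it answers. If $y(T)\ne\pi/2$, her last impulse is
unanswered, and its cost covers the loss of at most $2e^{-\lambda\tau}$ in the
terminal gain. Hence $J\ge1+\tau-2\epsilon\|f\|_\infty$ against every control.

For the lower value, player-$\eta$ jumps to $-\pi/2$ at time $t$, and then
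answers the later impulses of her opponent in the same way, returning to
$-\pi/2$. This gives $J\le2-(1+\tau)+2\epsilon\|f\|_\infty$ against every
control. Let $\epsilon\to0$.

(iii) Put $A:=2\Phi(h)/(1+\Phi(h))<1$. Define $v=G$ for $t\ge T$ and, by backward
recursion, $v=\min\{\max[S_hv,-A],A\}$ for $t<T$. Since
$f(t,\pi/2)=-f(t,-\pi/2)\ge\lambda A$, induction gives $v(t,\pm\pi/2)=\pm A$ for
$t<T$. Therefore $\Phi(h)\cM v=\Phi(h)(A-2)=-A$ and $\Phi(h)\cN v=A$. So $v=v_h$,
and $v_h(t,\pi/2)=A\to1$.
\end{proof}

\begin{remark}
Part (i) contradicts the comparison theorem of \cite{EL22} (Theorem 3.2 there).
In Step 1 of its proof, a difference of two maxima is bounded by the minimum of
the differences, whereas only the bound by their maximum is valid. This is how
the obstacle $\cM$ drops out of that argument. If the costs in our example are
replaced by any two distinct constants $c,\chi\ge2$, then \HL\ holds by
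Proposition \ref{suff}(i), and Theorem \ref{main} applies.
\end{remark}

\begin{proposition}[Failure without \Hu]
There are data satisfying \HH\ and \HL\ for which $V^-$ and $V^+$ are
discontinuous on $Q$.
\end{proposition}

\begin{proof}
In the previous example, take instead $f=0$, $\chi=3$ and
$c=1+e^{-|\xi|\tau}$. The cost $c$ is subadditive because $1\le c\le2$, and it
equals $2$ at time $T$. So \HH\ holds. Since $B=1$, Proposition \ref{suff}(iv)
gives \HL. From $(t,-\pi/2)$ with $t<T$, let player-$\xi$ jump at once to a
distant maximum point of $G$, at a cost arbitrarily close to $1$, and do nothing
else. Any intervention costs player-$\eta$ more than the oscillation of $G$.
Hence $V^\pm(t,-\pi/2)\ge e^{-\lambda\tau}-1$, which tends to $0$ as $t\to T$.
But $V^\pm(T,-\pi/2)=-1$, by \eqref{sandwich} and $\mathbf H_G$.
\end{proof}

\subsection{What Remains without the No-Free-Loop Condition}

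At a fixed initial point, the behaviour found in Proposition \ref{counter} is
exceptional.

\begin{proposition}\label{generic}
Assume \HH\ and \Hu, and fix $z\in Q$ with $t<T$. There is a countable set $E$,
depending on $z$, such that the following holds when $c$ is replaced by $c+a$
with $a\in(0,\infty)\setminus E$. We have $V^-(z)=V^+(z)=\lim_{h\to0}v_h(z)$, and
every BUC viscosity solution of (HJBI), if there is one, takes this value at
$z$.
\end{proposition}

\begin{proof}
Mark with an index $a$ the objects associated with the cost $c+a$. Theorem
\ref{comp} holds without \HL\ if the sub-solution belongs to $c+a$ and the
super-solution to $c+a'$, where $a'<a$. Indeed, in Step 2, case $(\xi)$ would
produce a limiting difference of at least $\Delta+a-a'$. So only case $(\eta)$
occurs, and the levels decrease without bound, which is impossible.

Let $0\le a'<a<a''$. By this comparison and Proposition \ref{game},
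\[
(W_{a''})^r-o(1)\le W_a\le(W_{a'})_r+o(1)\qquad\text{uniformly as }r\to0 .
\]
Insert these bounds into \eqref{sandwich}, and use the obstacle inequalities in
\eqref{sub} for $W_{a''}$ and in \eqref{super} for $W_{a'}$. This gives
$W_{a''}(z)\le V_a(z)\le W_{a'}(z)$, for either sign.

The function $\varphi(a):=W_a^-(z)$ is nonincreasing. By the above and the same
comparison, the interval $[\varphi(a+),\varphi(a-)]$ contains $V_a^\pm(z)$, all
cluster values of $v_{h,a}(z)$ as $h\to0$, and the value at $z$ of every BUC
solution. Take for $E$ the set of discontinuities of $\varphi$.
\end{proof}

\section{Conclusion}

Positive subadditive costs do not ensure that a game with two impulse players
has a value, or that its HJBI equation has at most one BUC solution. Once \Hu\
and \HL\ are added to the assumptions of \cite{EL22}, the existence of the value,
its viscosity characterization and the uniform convergence of the scheme all
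follow from Theorem \ref{comp}. Neither added assumption can be omitted from
Theorem \ref{main}, although we do not claim that they are necessary for each
individual game.

\end{document}
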